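# Sharp Length Thresholds for Random-Walk Encodings on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk encodings give each node its first $K$ return probabilities and are a standard way to break the symmetries that limit graph neural networks (GNNs). They are known to identify all nodes of a dense random graph. However, no such guarantee has been available on regular graphs, where message passing alone separates no nodes. We determine the required length on random $d$-regular graphs for every fixed $d\ge3$. With $L=\log_{d-1}n$, all $n$ nodes receive distinct encodings at length $L+\sqrt{8L}+O(1)$, and not before. After $r$ message-passing layers, the threshold is $L+\sqrt{8L/b}+O(1)$, where $b$ is the size of a radius-$r$ ball in the $d$-regular tree. We obtain the asymptotic distribution of the threshold and show that it is concentrated on two consecutive integers. In particular, almost every $d$-regular graph has no cospectral nodes.

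## 1 Introduction

A message-passing GNN separates no more nodes than the Weisfeiler–Leman (1-WL) test [1], [2]. On a regular graph without attributes, it therefore gives every node the same embedding. A common remedy is to supply each node with the probabilities that a random walk returns to it after $1,\dots,K$ steps [3], [4], [5]. These features are deterministic and permutation equivariant. Dwivedi *et al.* [3] motivate them in part as node identifiers for large $K$, and identifiers make sufficiently large GNNs universal [6].

Return probabilities cannot identify the nodes of every graph, so the natural question concerns typical graphs. Fuhlbrück *et al.* [7] proved that closed-walk counts of length at most four suffice on $G(n,1/2)$. On those graphs, however, 1-WL already succeeds. On sparse regular graphs, almost all nodes share the same encoding at every fixed length. This leaves four questions:

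> **Q1.** Do random-walk encodings identify every node of a typical regular graph?
>
> **Q2.** How long must they be?
>
> **Q3.** How much length can message passing save?
>
> **Q4.** When are they too short for a GNN to fit node labels?

Our contributions are as follows.

- We prove that the encodings identify all nodes of almost every $d$-regular graph (**Q1**; Corollary 1). To our knowledge, this was open for every fixed $d\ge3$, even with no limit on length.
- We determine the asymptotic distribution of the shortest sufficient length for any fixed number of message-passing layers (**Q2**, **Q3**; Theorem 1).
- We locate an earlier threshold at which the best achievable accuracy on random binary labels jumps from $1/2$ to $1$ (**Q4**; Theorem 2).

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 states the results, Sec. 5 develops the method, and Sec. 6 concludes. All proofs are in ***Appendix A***.

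## 2 Related Work

### 2.1 Expressive GNNs on Regular Graphs

Distance encoding [8] and nested GNNs [9] distinguish almost all pairs of rooted or unrooted regular graphs using neighborhoods of radius $(\frac12+\varepsilon)\log_{d-1}n$. Both run a nonlinear computation around each target node. Their guarantees do not cover a model that receives only the diagonal of a linear graph filter.

### 2.2 Closed-Walk Invariants

Two nodes are *cospectral* if their closed-walk counts agree at all lengths. The closest result to ours is that $G(n,1/2)$ has no cospectral nodes with high probability [7]. The same paper shows that comparing nodes of two $n$-node graphs can require length $2n-O(1)$. Liu *et al.* [10] study the worst-case question for return probabilities.

### 2.3 Neighborhoods in Random Regular Graphs

Bollobás [11] showed that the sizes of successive distance spheres distinguish all nodes of a random regular graph. We take from his work the idea of multiplying anti-concentration bounds across the levels of a breadth-first search. Mossel and Sun [12] found the sharp radius, $\frac12(L+\log_{d-1}L)+O(1)$, at which full rooted neighborhoods determine the graph.

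## 3 Preliminary

Fix $d\ge3$ and $r\ge0$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes, with $dn$ even and adjacency matrix $\mathbf A$. "With high probability" (w.h.p.) refers to $n\to\infty$. Implicit constants may depend on all fixed parameters. Put

$$q=d-1,\qquad L=\log_q n,\qquad J=K-L,\qquad \theta=q^{-J^2/4}.$$

Let $\mathbb T$ be the rooted radius-$r$ ball in the $d$-regular tree. Its size is
$$b=1+d(1+q+\dots+q^{r-1}).$$
Its *leaves* are its nodes at depth $r$. For $r=0$, we have $b=1$ and the root is the only leaf.

**Definition 1 (Random-Walk Encoding).** Let $W_k(v)=(\mathbf A^k)_{vv}$. The encoding of length $K$ is $\operatorname{enc}_K(v)=(W_k(v)/d^k)_{1\le k\le K}$.

**Definition 2 (Twins).** Run $r$ rounds of 1-WL from the colors $\operatorname{enc}_K$. Each round appends to a node's color the multiset of its neighbors' colors. Distinct nodes with equal final colors are *twins*. Let $K_r^*$ be the least $K$ with no twins, or $\infty$ if there is no such $K$.

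Every $r$-layer GNN on these inputs gives twins equal embeddings, and a suitable one separates all other pairs [1], [2]. Two nodes are twins exactly when their rooted radius-$r$ balls in the universal cover, labeled by $\operatorname{enc}_K$, are isomorphic [13].

**Orthogonal Polynomial Basis.** Define
$$P_0=1,\quad P_1=x,\quad P_2=x^2-d,\quad P_{k+1}=xP_k-qP_{k-1}\quad(k\ge2).$$
These polynomials are orthogonal for the spectral density of the $d$-regular tree. The entry $B_k(v)=P_k(\mathbf A)_{vv}$ counts non-backtracking walks of length $k$ from $v$ to itself [14]. Since $P_k$ is monic of degree $k$, the sequences $(B_k(v))_{k\le K}$ and $\operatorname{enc}_K(v)$ determine each other.

**Configuration Model.** Give each node $d$ labeled half-edges and match all half-edges uniformly. Conditioned on being simple, the result is $G$. More generally, for bounded degrees $d_i$ with $\sum_i d_i\to\infty$, we have [15], [16]
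$$\Pr[\text{simple}]=e^{-\nu/2-\nu^2/4}+o(1),\qquad \nu=\frac{\sum_i d_i(d_i-1)}{\sum_i d_i}.\tag{1}$$
In the regular case, this tends to a constant $\kappa>0$.

## 4 A Theoretical Framework of Random-Walk Encodings

### 4.1 General Formulation

Nearby nodes see many of the same cycles, so their encodings are dependent. The following model captures that dependence.

**Definition 3 (Loop Model).** Independently for each *step* $\ell>2r$, draw a Poisson number of *loops* with mean
$$\lambda_\ell=\frac{dq^{\ell-1}}{2n}.$$
Give each loop two independent uniform leaves $\alpha,\beta$ of $\mathbb T$ as its ends. Its length seen from $x\in\mathbb T$ is
$$\ell-2r+\operatorname{dist}(x,\alpha)+\operatorname{dist}(x,\beta).\tag{2}$$
Let $N_k(x)$ count the loops of length $k$ seen from $x$, and label $x$ by $(N_k(x))_{k\le K}$. Let $\pi_K$ be the probability that two independent copies are isomorphic as labeled rooted trees. Put $\mu_K=n^2\pi_K/2$.

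For $r=0$, this gives the explicit product
$$\pi_K=\prod_{k=1}^K\left(e^{-2\lambda_k}\sum_{i\ge0}\frac{\lambda_k^{2i}}{(i!)^2}\right).\tag{3}$$

**Proposition 1.** *Uniformly for $0\le J\le3\sqrt L$,*
$$\pi_K=\theta^b e^{O(\sqrt L)},\qquad \pi_{K+1}=O(q^{-J/2})\,\pi_K.$$

### 4.2 Expressive Power of Random-Walk Encodings

Our main theorem shows that the loop model gives the asymptotic probability of identifying every node.

**Theorem 1.** *For fixed $d\ge3$ and $r\ge0$,*
$$\sup_K\left|\Pr[K_r^*\le K]-e^{-\mu_K}\right|\longrightarrow0.$$
*Let $K_0$ be the least $K$ with $\mu_K\le L$. Then w.h.p. $K_r^*\in\{K_0,K_0+1\}$, and*
$$K_0=L+\sqrt{8L/b}+O(1).$$

Identifying most nodes takes a shorter encoding.

**Theorem 2.** *Let $a=K-L-\sqrt{4L/b}$.*

1. *If $a\to+\infty$, then w.h.p. all but $o(n)$ nodes have no twin.*
2. *If $a\to-\infty$, then w.h.p. $o(n)$ color classes cover all but $o(n)$ nodes. For independent uniform binary labels, w.h.p. no classifier of the final colors has accuracy above $1/2+o(1)$.*

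The case $r=0$ also has consequences for other spectral features and for graph classification.

**Corollary 1.** *With high probability:*

1. *$G$ has no cospectral nodes.*
2. *For every rational $\tau>0$, the heat kernel $e^{-\tau(\mathbf I-\mathbf A/d)}$ has pairwise distinct diagonal entries.*
3. *For $K\ge L+\sqrt{8L}+C_d$, with a suitable constant $C_d$, the multiset of colors after one round distinguishes $G$ from every non-isomorphic graph.*

### 4.3 Design of the Encoding

A fixed number of layers cannot reduce the leading term $L$, but it divides the excess length by $\sqrt b$. On cubic graphs, one layer halves the excess, up to $O(1)$. At the threshold, each encoding entry is a multiple of $d^{-K}$ and needs only $O(\log n)$ bits.

For scale, take $d=3$, $r=0$ and $n=10^4$. Eq. (3) gives $\mu_{19}\approx12$, $\mu_{20}\approx0.4$ and $\mu_{21}\approx0.01$. These are evaluations of the asymptotic formula, not simulations.

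### 4.4 Connection to Related Work

Theorem 1 extends the identification result of [7] to graphs on which 1-WL alone separates nothing, and it supplies a matching lower bound. The sphere sizes used in [11] are closely related to closed-walk counts at most nodes, but the counts do not determine them in general. Our analysis covers the exceptional nodes and the joint encodings of nearby nodes. It also evaluates probabilities of order $n^{-2}$ with relative error $o(1)$, as the limit law requires.

## 5 Methodology: Exposing Closed Walks by Length

We work in the configuration model and assume $0\le J\le3\sqrt L$.

**Exploration.** Fix a bounded number of nodes, called *centers*. The *depth* $j(x)$ is the distance from $x$ to the centers. An edge whose endpoints have depths $j,j'$ is revealed at step $j+j'+1$. All explorations stop by step $L+4\sqrt L$.

At step $\ell$, write $t=\lfloor(\ell-1)/2\rfloor$, and let $F_\ell$ be the set of still unmatched half-edges at depth $t$.

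- At an odd step, we learn which pairs in $F_\ell$ are matched to each other. These pairs *collide*.
- At an even step, we learn the partners of all half-edges in $F_\ell$. Two half-edges *collide* if their partners belong to the same new node.

A path is *descending* if every edge increases the depth. Let $\sigma_x(h)$ count the descending paths from $x$ to the node of $h$. We say that $h$ and its node are *below* $x$ if this count is positive.

**Lemma 1.** *If $j(x)\le t$, then $W_k(x)$ is determined before step $\ell$ for $k<\ell-2j(x)$. Moreover,*
$$W_{\ell-2j(x)}(x)=H+2\sum_{\{h,h'\}\text{ colliding at step }\ell}\sigma_x(h)\sigma_x(h'),$$
*where $H$ is determined before step $\ell$.*

**Lemma 2.** *Put $p_\ell=1/(dn)$ for odd $\ell$ and $p_\ell=q/(dn)$ for even $\ell$. Given any past, the set of collisions at step $\ell$ is within total variation $O(n^{-1/3})$ of a set containing each pair in $F_\ell$ independently with probability $p_\ell$.*

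**Anti-Concentration.** Call a center *$R$-free* if no half-edge below it collides in the first $2R$ steps. The shift by $2j(x)$ in Lemma 1 makes the equations for different nodes triangular. Each independent equality between encodings then costs a factor of about $\theta$, even for adjacent nodes.

**Lemma 3.** *For all fixed $s,\rho$, there is $R=R(s,\rho)>\rho+1$ with the following property. Explore from at most $s$ centers. After $2R$ steps, choose distinct nodes $x_1,\dots,x_m$ of depth at most $\rho$ below $R$-free centers. Choose also nodes $y_i\notin\{x_1,\dots,x_m\}$ with $j(y_i)\le j(x_i)$.*

*Let $E_\ell$ be the event that $W_{\ell-2j(x_i)}(x_i)=W_{\ell-2j(x_i)}(y_i)$ for all $i$. Outside an event of probability $O(n^{-3s})$,*
$$\Pr[E_\ell\mid\text{past}]=O\!\left(q^{-m(\ell-L)/2}\right)\qquad(L\le\ell\le K).\tag{4}$$
*In particular,*
$$\Pr[\operatorname{enc}_K(x_i)=\operatorname{enc}_K(y_i)\text{ for all }i]\le\theta^me^{O(\sqrt L)}+O(n^{-3s}).$$

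**Connection to the Loop Model.** We couple the two processes one step at a time, so that the coupling error can be multiplied by the bounds (4).

**Lemma 4.** *The exploration from $s$ centers, run to an even step at least $K+2r$, can be coupled with $s$ independent loop models so that:*

1. *Given the joint past, each of the two processes has its own transition law.*
2. *At each step, the conditional probability of a first failure is at most $n^{-0.08}$.*
3. *If there is no failure, the explored graph is simple and has no collision before step $0.8L$. Moreover, $B_k(x)=2N_k(x)$ for all $1\le k\le K$ and all $x$ within distance $r$ of a center.*

## 6 Conclusion

We determined how long a random-walk encoding must be on a typical regular graph: **(1)** it identifies most nodes at $L+\sqrt{4L/b}$; **(2)** it identifies all nodes at $L+\sqrt{8L/b}$; **(3)** the latter threshold takes one of two values. Our results assume fixed degree and fixed depth, and they concern expressiveness rather than training. Whether the encodings determine a typical regular graph without access to its edges is not resolved here.

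## Appendix A: Proofs

We use two elementary facts throughout. A Poisson variable of mean $\lambda$ has all point probabilities $O(\lambda^{-1/2})$, as does a binomial variable of mean $\lambda$ and success probability at most $1/2$. Also,
$$\prod_{L\le\ell\le K}q^{-(\ell-L)/2}=\theta e^{O(\sqrt L)}.\tag{5}$$
Omitting one factor from (5) preserves the estimate. We write $(x)_i$ for the falling factorial and put $t_0=\lfloor L/10\rfloor$.

### A.1 Proof of Proposition 1

By (2), a loop of step $\ell$ has length at least $\ell-2j(x)$ seen from $x$. Equality holds exactly when both ends are below $x$.

Classify the loops of step $\ell$ by the last common ancestor of their ends. This gives $b$ independent Poisson counts, each of mean $\Theta(q^{\ell-L})$. Given earlier steps, $N_{\ell-2j(x)}(x)$ is a known number plus the sum of these counts over the subtree of $x$. The system is triangular, so any prescribed values $z_x$ satisfy
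$$\Pr[N_{\ell-2j(x)}(x)=z_x\text{ for all }x\mid\text{past}]=O\!\left(q^{-b(\ell-L)/2}\right).\tag{6}$$

Let $\mathcal P$ be the law of the array $N=(N_k(x))_{k\le K,\,x\in\mathbb T}$. By (5) and (6),
$$\max_z\mathcal P(z)\le\theta^be^{O(\sqrt L)}.\tag{7}$$
A union bound over the automorphisms of $\mathbb T$ gives the upper bound on $\pi_K$.

Each $N_k(x)$ is Poisson with mean $O(q^{k-L})$. A Poisson variable of mean $\lambda$ has entropy $O(\sqrt\lambda)$ for $\lambda\le1$, and at most $\frac12\ln\lambda+O(1)$ otherwise. Subadditivity gives
$$\operatorname{Ent}(N)\le b\ln(1/\theta)+O(\sqrt L).\tag{8}$$
By Jensen's inequality, $\pi_K\ge\sum_z\mathcal P(z)^2\ge e^{-\operatorname{Ent}(N)}$, which is the lower bound.

Finally, isomorphism at length $K$ is determined by the steps up to $K+2r$. Condition on these steps and on the entire second copy. For a fixed leaf $x$ of the first copy, $N_{K+1}(x)$ is then a shifted Poisson variable with parameter $\Theta(q^J)$. Isomorphism at length $K+1$ requires it to take one of at most $b$ specified values. Thus $\pi_{K+1}=O(q^{-J/2})\pi_K$. ∎

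### A.2 Proof of Lemma 1

A closed walk from $x$ through an edge with endpoint depths $j,j'$ has length at least $j+j'+1-2j(x)$. This proves the first claim. It also shows that a closed walk of length $\ell-2j(x)$ uses no edge revealed after step $\ell$. If it uses an edge of step $\ell$, it must descend directly to that edge and ascend directly back.

At an odd step, each collision $\{h,h'\}$ therefore contributes $2\sigma_x(h)\sigma_x(h')$ walks. At an even step, the walk enters a new node through some $h\in F_\ell$ and returns through some $h'\in F_\ell$. The terms with $h=h'$ sum to $\sum_{h\in F_\ell}\sigma_x(h)^2$, which is known from the past. The remaining terms give the stated sum. ∎

### A.3 Proof of Lemma 2

Put $f=|F_\ell|$ and $p=p_\ell$. Both $f$ and the number of discovered nodes are at most $n^{1/2+o(1)}$. Fix a set of $i\le n^{0.1}$ disjoint pairs in $F_\ell$. We compute the probability that it is exactly the set of collisions.

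At an odd step, let $U$ be the total number of unmatched half-edges and put $g=f-2i$. The probability is
$$\prod_{z=0}^{i-1}\frac1{U-2z-1}\ \prod_{z=0}^{g-1}\left(1-\frac{g-1-z}{U-2i-2z-1}\right).$$

At an even step, the partners form a uniform injection into the half-edges of the $n'$ undiscovered nodes. The probability is
$$\frac{(n')_{f-i}\,d^{f-i}q^i}{(dn')_f}.$$

Both $U/(dn)$ and $n'/n$ are within $n^{-1/2+o(1)}$ of $1$. Taking logarithms, both probabilities equal
$$p^i\exp\!\left(-p\binom f2+O(n^{-0.39})\right).$$
The independent model has the same expansion.

In that model, the expected number of overlapping pairs is at most $f^3p^2\le n^{-1/2+o(1)}$. The number of selected pairs has mean at most $n^{o(1)}$, so it exceeds $n^{0.1}$ with superpolynomially small probability. The sets compared above thus carry all but $O(n^{-1/3})$ of its mass, which proves the lemma. ∎

### A.4 Proof of Lemma 3

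**Few collisions occur.** Let $Z_t$ be the number of edges revealed by step $2t$, minus the number of non-center nodes discovered by then. At most $2Z_t$ half-edges have collided by that step.

Match half-edges one at a time in breadth-first order. Then $Z_t$ counts the matches that land on an already discovered node. There are $O(q^t)$ matches, and each does so with conditional probability $O(q^t/n)$. Hence, for integers $z\ge1$,
$$\Pr[Z_t\ge z]\le\frac{(Cq^{2t}/n)^z}{z!}.\tag{9}$$
In particular, $Z_{t_0}\le4s$ except with probability $O(n^{-3s})$. The final value of $Z_t$ is at most $n^{0.01}$ except with superpolynomially small probability. Consider a past consistent with both bounds.

**Many half-edges have a unique ancestry.** Call a half-edge *pure* if no descending path from the centers to its node uses a half-edge that collided. A pure half-edge $h$ has exactly one such path, and $\sigma_x(h)$ is the indicator that $x$ lies on it.

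Fix a downward half-edge at $x_i$. Without collisions, it would have $q^{t-j(x_i)}$ pure descendants in $F_\ell$. A pure half-edge that collides at depth $j$ removes at most $q^{t-j}$ of these. Since the center is $R$-free, the fraction removed is at most
$$8s\,q^{\rho-R}+2n^{0.01}q^{\rho-t_0}.\tag{10}$$
Choose $R$ so that this is at most $1/2$ for large $n$.

Let $\mathcal C_i$ be the set of pairs of pure half-edges in $F_\ell$ whose paths separate at $x_i$. These sets are disjoint. Since $x_i$ has at least two downward half-edges, $|\mathcal C_i|=\Omega(q^\ell)$.

**The equations are triangular.** By Lemma 1, $E_\ell$ is a system of $m$ linear equations in the collision indicators. A pair in $\mathcal C_{i'}$ has coefficient
$$2\cdot\mathbf1[x_{i'}\text{ is below }x_i]-2\cdot\mathbf1[j(y_i)=j(x_i),\ x_{i'}\text{ is below }y_i]$$
in equation $i$. This equals $2$ for $i'=i$. It vanishes when $i'\ne i$ and $j(x_{i'})\le j(x_i)$. Ordering the nodes by depth makes the coefficient matrix triangular and invertible.

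Apply Lemma 2 and condition on all indicators outside $\bigcup_i\mathcal C_i$. The equations then prescribe $m$ independent binomial counts, each with mean $\Omega(q^{\ell-L})$. This proves (4), since the error $O(n^{-1/3})$ is smaller than its right-hand side.

Whether (4) holds at a given step is determined by the past. We may therefore multiply these bounds, and (5) gives the last claim. ∎

### A.5 Proof of Lemma 4

Call the nodes at depth $t_0$ *anchors*. Call an exploration *clean* if:

- no collision occurs before step $0.8L$;
- each step has at most $n^{0.005}$ collisions;
- no anchor lies above two collision ends, counted with multiplicity over all steps.

In a clean exploration, the radius-$r$ balls are identified with copies of $\mathbb T$ by their half-edge labels. The coupling *fails* if cleanliness is lost, or if the collision and loop counts at some step differ for some pair of leaves of the same ball. Equal leaves are allowed. After a failure, run the two processes independently.

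**One step.** Before step $0.8L$, either process has a collision or loop with probability $O(n^{-0.2})$.

At a later step with a clean past, at most $n^{0.01}$ of the $\Theta(n^{0.1})$ anchors have been used by a collision. Each anchor has at most $q^{t-t_0+1}$ half-edges of $F_\ell$ below it, with equality for unused anchors. Apply Lemma 2. The expected number of collisions below used anchors is at most $n^{-0.09+o(1)}$. The expected number of pairs of new collision ends sharing an anchor is at most $n^{-0.1+o(1)}$. A binomial tail bound controls the total number of collisions.

Now group the collisions below unused anchors by their unordered pair of leaves. The counts are independent binomials. Since $\lambda_\ell=(dq^t)^2p_\ell/2$, their means equal those of the loop model up to a factor $1+O(n^{-0.09})$. We use the total variation bounds
$$d_{\rm TV}(\operatorname{Bin}(U,p),\operatorname{Poi}(Up))\le Up^2,\qquad d_{\rm TV}(\operatorname{Poi}(\lambda),\operatorname{Poi}(\lambda'))\le|\lambda-\lambda'|.$$
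They give a coupling of the step that fails with probability at most $n^{-0.08}$.

**Closed walks in a clean exploration.** A clean explored graph is simple. By A.2, it contains every closed walk of length at most $K$ from a node of depth at most $r$.

Below a node created by an even-step collision, the explored graph consists of pendant trees. No closed non-backtracking walk based outside these trees enters them. Removing them leaves one tree per center, together with one *link* per collision. A link is an edge or a path of two edges.

Every link end has depth at least $0.4L-1$, and different ends have different anchors. Thus a non-backtracking closed walk from depth at most $r$ that traverses links at least twice has length at least
$$2(0.4L)+2(0.4L-0.1L)-O(1)>K.$$
Every walk counted by $B_k(x)$ therefore traverses exactly one link, whose ends both lie in the tree of $x$. Each such link gives exactly two walks, one in each direction, and their length is (2). Hence $B_k(x)=2N_k(x)$. ∎

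### A.6 Proof of Theorem 1

By Proposition 1, for $0\le J\le3\sqrt L$,
$$\ln\mu_K=-\frac{b\ln q}{4}\left(J^2-\frac{8L}{b}\right)+O(\sqrt L).$$
For a large constant $C$, the value $\mu_K$ tends to infinity at the left end of the window $|J-\sqrt{8L/b}|\le C$ and to zero at its right end. Both functions compared in the theorem are monotone in $K$, so it suffices to work in this window. There,
$$\theta=n^{-2/b+o(1)}.\tag{11}$$

Put $\omega=\lfloor\sqrt L\rfloor$. Call a pair of nodes *generic* if their distance exceeds $\omega$ and both radius-$\omega$ balls induce trees. Let $Y$ count the unordered generic twin pairs.

The *rank* of a system of equalities between nodes is the number of nodes minus the number of resulting equivalence classes. For nodes below free centers, Lemma 3 applies with $m$ equal to the rank. To see this, choose a node of minimum depth in each class and equate the others to it. Upper bounds in the configuration model transfer to $G$ at a constant cost, by (1).

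**Step 1: With high probability, all twin pairs are generic.** Put $R_1=R(2,r)$ and $R_2=R(1,2R_1+r)$. Explore from a non-generic pair $\{u,v\}$. One of the following cases occurs.

*Case (i): One center, say $u$, is $R_1$-free.* If $u,v$ are twins, each of the $b$ nodes in the radius-$r$ ball of $u$ has the same encoding as a node of no greater depth in the ball of $v$. The two balls are disjoint, and there are $O(1)$ possible assignments.

Non-genericity requires a collision by step $2\omega+2$, which has probability at most $n^{-1+o(1)}$ by (9). Multiplying by the later bounds (4) and summing over pairs gives
$$n^{1+o(1)}\theta^b+O(n^{-4})=o(1).$$

*Case (ii): Neither center is $R_1$-free, and $Z_{R_2}=1$.* The only collision joins the two trees. Thus $\operatorname{dist}(u,v)\le2R_1$, and $u$ is $R_2$-free when used as the sole center. Given $u$, there are $O(1)$ choices of $v$ and of a rooted isomorphism $\varphi$ between their radius-$r$ balls.

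The $b$ arcs $x\to\varphi(x)$ form disjoint paths and cycles. The rank of the corresponding equalities is $b$ minus the number of cycles. A fixed point is equidistant from $u$ and $v$, so it lies in the branch of $u$ containing $v$. There are therefore at most $1+q+\dots+q^{r-1}\le q^r-1$ fixed points.

The $q^r$ nodes at distance $r$ from $u$ outside that branch are outside the ball of $v$, so they lie on no cycle. The number of cycles is consequently at most
$$\frac{(b-q^r)+(q^r-1)}2=\frac{b-1}2.$$
The rank is at least $(b+1)/2$. By Lemma 3 and (11), the total contribution is at most
$$n^{1+o(1)}\theta^{(b+1)/2}+O(n^{-2})=o(1).$$

*Case (iii): $Z_{R_2}\ge2$.* This has probability $O(n^{-2})$. Also, $\Pr[Z_{t_0}\ge3]=O(n^{-2.4})$, which is negligible after summing over pairs.

If $Z_{t_0}\le2$, at most four half-edges collide in the first $2t_0$ steps. Each affected branch at a center contains a pure colliding half-edge of its own. There are $2d\ge6$ branches, so one is unaffected.

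By the second term of (10), this branch supplies $\Omega(q^\ell)$ pure pairs at each step $\ell\in[L,K]$, except with superpolynomially small probability. These pairs all have the same nonzero coefficient in $W_\ell(u)-W_\ell(v)$. The proof of Lemma 3 now gives (4) with $m=1$. The total contribution is at most $n^{o(1)}\theta+o(1)=o(1)$.

**Step 2: Overlapping pairs contribute little to the moments.** Fix $M\ge1$. The variable $(Y)_M$ counts ordered $M$-tuples of distinct generic twin pairs. Define constants
$$D_0=0,\qquad D_{i+1}=2R(2M,D_i+r)>2D_i.$$
For any tuple, one of the first $\binom{2M}{2}+1$ intervals $(D_i,D_{i+1}]$ contains no distance between its endpoints. For that $i$, being within distance $D_i$ is an equivalence relation on the endpoints.

Let there be $c$ classes, and choose one center from each. For large $n$, these centers are $R(2M,D_i+r)$-free, and the two ends of each pair lie in different classes. Given the centers, there are $O(1)$ choices of the endpoints and of the isomorphisms between their balls.

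Suppose $c<2M$. The pairs form a loopless multigraph on the classes with no isolated vertex. A spanning forest has at least $c/2$ edges, and each edge supplies a matching of $b$ equalities. These equalities are independent. Indeed, a cycle among them would project to a closed walk in the forest. That walk would reverse an edge immediately, forcing two edges of one matching to share a node.

If the forest has more than $c/2$ edges, the rank is at least $(cb+1)/2$. Otherwise, the forest is a perfect matching. Since $M>c/2$, some further pair is parallel to a forest edge. One of its endpoints differs from the corresponding endpoint of the forest pair, so its ball contains a node appearing in no forest equality. The rank is then at least $cb/2+1$.

By Lemma 3 and (11), tuples with $c<2M$ contribute at most
$$n^{c+o(1)}\theta^{(cb+1)/2}+O(n^{c-6M})=o(1).$$
This covers every tuple with two endpoints at distance at most $D_1$.

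**Step 3: Separated pairs follow the loop model.** Fix $M$ pairs on $2M$ distinct nodes, and use all endpoints as centers. Let $\mathcal E$ be the event that the graph is simple, the pairs are generic twins, and all distances between centers exceed $D_1$. Let $\mathcal I$ be the event that the paired loop models are isomorphic. Then $\Pr[\mathcal I]=\pi_K^M$.

Use the coupling of Lemma 4. Fix the $M$ isomorphisms and the step of the first failure. That step costs a factor of at most $n^{-0.08}$. At every other step in $[L,K]$, we use (4) with $m=Mb$ for $\mathcal E$. For $\mathcal I$, we use (6) after conditioning on the current step of one copy in each pair. Summing over the $O(L)$ choices gives
$$\Pr[(\mathcal E\cup\mathcal I)\cap\{\text{failure}\}]\le n^{-0.08+o(1)}\theta^{Mb}+n^{-6M+o(1)}=o(n^{-2M}).\tag{12}$$

If the coupling succeeds, $\mathcal E$ holds exactly when $\mathcal I$ holds and the completed graph is simple. The exploration ends at an even step, so every revealed edge has an endpoint with no unmatched half-edges. The remaining matching therefore cannot duplicate a revealed edge.

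That matching is uniform, and all but $o(n)$ nodes still have $d$ half-edges. By (1), it is simple with probability $\kappa+o(1)$, uniformly over the history. With (12), this yields
$$\Pr[\mathcal E]=(\kappa+o(1))\pi_K^M+o(n^{-2M}).$$

There are $(n)_{2M}/2^M$ choices of the pairs. Dividing by the probability of simplicity and adding Step 2, we obtain for $G$
$$\mathbb E[(Y)_M]=(1+o(1))\mu_K^M+o(1).\tag{13}$$

**Step 4: The limit law.** Take any sequence of lengths in the window, and pass to a subsequence on which $\mu_K$ converges in $[0,\infty]$. If the limit is finite, (13) and the method of factorial moments show that $Y$ converges to a Poisson variable with that mean. If the limit is infinite, (13) for $M=1,2$ and Chebyshev's inequality give $\Pr[Y=0]\to0$. In both cases, Step 1 gives
$$\Pr[K_r^*\le K]=e^{-\mu_K}+o(1).$$
The sequence was arbitrary, so the convergence is uniform.

Finally, $K_0$ lies in the window and $\mu_{K_0-1}>L\to\infty$. Proposition 1 gives $\mu_{K_0+1}\le Le^{-\Omega(\sqrt L)}\to0$. Hence $K_r^*\in\{K_0,K_0+1\}$ w.h.p. ∎

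### A.7 Proof of Theorem 2

By monotonicity in $K$, we may assume $|a|=o(\sqrt L)$. It suffices to work in the configuration model.

**Part (1).** Here $\theta^be^{O(\sqrt L)}=o(1/n)$. Fix $u$, and take $R_1,R_2$ as in A.6. By Lemma 3 and a union bound, with probability $1-o(1)$ it has no twin $v$ for which $u$ is $R_1$-free with centers $\{u,v\}$.

With probability $1-O(1/n)$, the node $u$ is $R_2$-free as a sole center. Every remaining candidate $v$ is then within distance $2R_1$ of $u$. Lemma 3 with $x_1=v$ and $y_1=u$ excludes these $O(1)$ candidates with probability $1-o(1)$. The expected number of nodes with a twin is therefore $o(n)$, and Markov's inequality applies.

**Part (2).** By (7), the variable $-\ln\mathcal P(N)$ is always at least $b\ln(1/\theta)-O(\sqrt L)$. By (8), its mean is at most $b\ln(1/\theta)+O(\sqrt L)$. Markov's inequality shows that, with probability $1-o(1)$, it is at most $b\ln(1/\theta)+\sqrt{|a|L}$. The number of arrays satisfying this bound is at most
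$$\theta^{-b}e^{\sqrt{|a|L}}=n\exp\!\left(-\Omega(|a|\sqrt L)+\sqrt{|a|L}\right)=o(n).$$

Lemma 4 with one center shows that the expected number of nodes not described by one of these arrays is $o(n)$. Each array determines a color, which proves the claim about classes.

On the covered nodes, classifiers of the colors realize only $2^{o(n)}$ labelings. Hoeffding's inequality and a union bound give the accuracy bound. ∎

### A.8 Proof of Corollary 1

Part (1) follows from Theorem 1 with $r=0$.

For part (2), we use the argument of Ballini and Deniskin [17]. Let $\mathbf E_\lambda$ be the spectral projections of $\mathbf A$, whose entries are algebraic. Equality of two diagonal entries of the heat kernel gives
$$\sum_\lambda e^{\tau\lambda/d}\big((\mathbf E_\lambda)_{uu}-(\mathbf E_\lambda)_{vv}\big)=0.$$
By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Every coefficient therefore vanishes. This makes $u,v$ cospectral, contrary to part (1).

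For part (3), suppose another graph has the same multiset of colors after one round. The initial encodings of $G$ are distinct, so they define a unique bijection between the two node sets. Each new color lists the encodings of the node's neighbors. The bijection thus preserves adjacency and is an isomorphism. ∎
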